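# How Many Hyperplanes Does It Take to Learn from Sample Averages?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sample Average Machine cuts a noisy training set with random hyperplanes, estimates the class averages on either side, and trains an SVM on them. We determine how many hyperplanes this takes. For margin $\gamma<1/\sqrt2$, the worst-case error after $n$ hyperplanes is $n^{-\gamma^2/(1-2\gamma^2)}$ up to logarithmic factors, and no nonnegative combination of the averages has a better exponent. With *signed* weights, however, the accuracy $\tau$ of the averages can be traded against their number. When $\tau$ is polynomially small in $\varepsilon\gamma$ and $n\ge\tau^{-5}$, error $\varepsilon$ is reached as soon as $\ln n\cdot\ln^3(1/\tau)$ is of order $\ln^4(1/\varepsilon)/\gamma^2$. We prove a matching lower bound for every family of averages chosen in advance. In particular, learning large-margin halfspaces by non-adaptive statistical queries of polynomial tolerance takes $\exp\Theta(\gamma^{-2}/\ln^3(1/\gamma))$ queries. The best earlier lower bound was $\exp(\gamma^{-2/5+o(1)})$.

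## 1 Introduction

Averaging is a simple defence against label noise. When labels are flipped at known rates, no single example can be trusted, but the mean of a class over a region of the space can still be estimated. Stempfel, Ralaivola and Denis [1] built the *Sample Average Machine* (SAM) on this observation. The regions are cut out by random hyperplanes, and the estimated means serve as a clean training set for an SVM.

It is proved in [1] that the target classifies the new points correctly. Learning requires a converse: a classifier that separates the averages should separate most of the data. This is left open in [1], where the number of generated points is a free parameter. We ask how large this number must be, and whether some other choice of regions, or some other use of the averages, would make it smaller.

We first find the exact exponent of SAM. Up to logarithmic factors, error $\varepsilon$ takes $(1/\varepsilon)^{1/\gamma^2-2}$ hyperplanes in the worst case, with no dependence on the dimension. We then replace the SVM by a Perceptron that gives signed weights to the averages. Unlike the SVM, it benefits from more accurate averages, and it attains the trade-off

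$$\ln n\cdot\ln^3\frac1\tau\ \asymp\ \frac{\ln^4(1/\varepsilon)}{\gamma^2}.\tag{1}$$

Finally, we show that no family of averages chosen in advance improves on (1). In this sense, random hyperplanes give an optimal summary of large-margin data.

Section 2 sets up the problem and reviews earlier work. Section 3 analyses SAM, Section 4 presents the reweighted algorithm, and Section 5 proves its optimality.

## 2 Notation and Definition of the Problem

Examples are pairs $(x,y)$, where $x$ is a unit vector of $\mathbb R^d$ and $y=\pm1$. We write $z=yx$. The error of a vector $v$ is $\operatorname{err}(v)=\mathbb P(v\cdot z\le0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $T_k$ is the Chebyshev polynomial of degree $k$.

**Definition 1 (Separable distributions).** *$\mathcal D^\gamma$ is the set of distributions, in any dimension, for which some unit vector $w^*$ satisfies $w^*\cdot z\ge\gamma$ almost surely.*

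**Definition 2 (Cells).** *Let $Z(g,y_0)=\{(x,y):y=y_0,\ g\cdot z>0\}$. The cells of $g\in\mathbb R^d$ are the four sets $Z(\pm g,\pm1)$. A cell $Z$ has mass $P(Z)$, average $\mu(Z)=\mathbb E[z\mathbf 1_Z]$ and, if $P(Z)>0$, centroid $c(Z)=\mu(Z)/P(Z)$.*

These are the averages of [1], multiplied by their labels. Every centroid satisfies $\|c\|\le1$ and $w^*\cdot c\ge\gamma$. Our hyperplanes have independent standard Gaussian normals $g_1,\dots,g_n$. They split a sample with the same law as the normals of [1], which are uniform on the unit sphere of its span.

We describe the accuracy of the estimates through statistical queries [2].

**Definition 3 (Learning from averages).** *A query is a function $f$ from labelled examples to the unit ball of a Euclidean space. A $\tau$-oracle for $D$ is a measurable rule, fixed before the learner makes its random choices, that answers each query $f$ with a vector within distance $\tau$ of $\mathbb E_Df$. A non-adaptive learner chooses all its queries before seeing any answer and outputs an arbitrary classifier.*

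*We denote by $\mathcal E(n,\tau,\gamma)$ the least expected error that such a learner can guarantee with $n$ queries, over all $D\in\mathcal D^\gamma$ and all $\tau$-oracles.*

Each hyperplane costs eight queries, whose answers we write $\hat P(Z)$ and $\hat\mu(Z)$.

Suppose that the labels of the two classes are flipped with known probabilities $\eta^+$ and $\eta^-$, where $\eta^++\eta^-<1$, and let $\beta=1/(1-\eta^+-\eta^-)$. The following standard correction [1, 3] is the only place where the noise enters.

**Lemma 1.** *Given $n$ queries chosen independently of a noisy sample of size $m\ge32\beta^2\tau^{-2}\ln(2n/\delta)$, one can compute answers that agree with those of a $\tau$-oracle with probability at least $1-\delta$.*

*Proof.* The function $\beta[(1-\eta^{-y})f(x,y)-\eta^{y}f(x,-y)]$ has norm at most $2\beta$, and its mean under the noisy distribution is $\mathbb E_Df$. Its empirical mean has expected error at most $2\beta/\sqrt m\le\tau/2$. By McDiarmid's inequality [4], the error exceeds $\tau$ with probability at most $\exp(-m\tau^2/(32\beta^2))\le\delta/n$. Given the sample, consider the oracle that returns the empirical mean when it is within $\tau$, and the true mean otherwise. ∎

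The sample size therefore corresponds to $\tau^{-2}$, and our problem is to find how many averages are needed at a given $\tau$.

When the regions may depend on the current hypothesis, polynomially many averages suffice [5, 6]. Much less is known when they are chosen in advance. For constant error, a random projection [7] followed by exhaustive search uses $\exp\tilde O(\gamma^{-2})$ queries. Daniely and Feldman [8] asked whether polynomially many are enough. Dagan and Feldman [9] showed that they are not: for every $r\in(0,1)$, error $1/2-\gamma^{1-r}$ requires $\exp(c_r\gamma^{-2r/5})$ queries, even at tolerance $\exp(-c_r\gamma^{-2r/5})$. This is the closest earlier result, and Section 5 builds on their construction. Edmonds, Nikolov and Pitassi [10] characterize the agnostic problem by a matrix norm and leave realizable learning open. To our knowledge, neither the rate of SAM nor the trade-off between $n$ and $\tau$ has been determined before.

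## 3 The Rate of the Sample Average Machine

### 3.1 High Level Description

In this section $\gamma\in(0,1/\sqrt2)$ is fixed, $n$ is sufficiently large, and implied constants depend only on $\gamma$. (For $\gamma>1/\sqrt2$, any two values of $z$ have positive inner product, so any centroid is a perfect classifier.) We set

$$\kappa=\frac{\gamma^2}{1-2\gamma^2},\qquad b_0=\frac{\gamma}{\sqrt{1-\gamma^2}},\qquad\Delta=\frac1{\ln n},$$

so that $b_0<1$ and $b_0^2/(1-b_0^2)=\kappa$. We assume $\tau\le n^{-\kappa}/\ln^2n$ and consider the following form of SAM.

1. Draw $n$ hyperplanes and keep the cells with $\hat P(Z)\ge n^{-\kappa}$.
2. Train the hard-margin SVM without bias on the points $\hat c(Z)=\hat\mu(Z)/\hat P(Z)$. Its output is $v=p/\|p\|$, where $p$ is the point of least norm in their convex hull.

The algorithm of [1] does not divide by $\hat P(Z)$. Our upper bound uses this normalization, while our lower bound holds with or without it.

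The mistakes of $v$ are exposed by hyperplanes with $g\cdot v\approx-t$ for large $t$. On one side, such a hyperplane keeps about half or more of the misclassified points, but very few points of large margin. Among $n$ hyperplanes, $t$ reaches about $\sqrt{2\ln n}$, and this determines the rate.

### 3.2 From the Averages to the Data

**Lemma 2.** *Let $v$ be a unit vector, $b\in(0,1)$, $t\ge0$ and $\psi=\Phi(-tb/\sqrt{1-b^2})$. If $\operatorname{err}(v)\ge48\psi/b$, then with probability at least $\Phi(-t)/6$ a Gaussian $g$ has a cell with*

$$P(Z)\ge\operatorname{err}(v)/8\qquad\text{and}\qquad v\cdot c(Z)\le b.$$

*Proof.* Write $s=v\cdot z$. Choose a label $y_0$ such that $e_0=\mathbb P(y=y_0,\ s\le0)\ge\operatorname{err}(v)/2$, and let $Z=Z(g,y_0)$. Let $X$ and $Y$ be the masses of $Z\cap\{s\le0\}$ and $Z\cap\{s\ge b\}$.

Condition on $g\cdot v=-t'$, where $t'>t$. A given $z$ then satisfies $g\cdot z>0$ with probability $\Phi(-t's/\sqrt{1-s^2})$. Hence $\mathbb EX\ge e_0/2$ and $\mathbb EY\le\psi$. Since $X\le e_0$, we have $X\ge e_0/4$ with probability at least $1/3$. By Markov's inequality, $Y\le6\psi$ with probability at least $5/6$. Both hold with probability at least $1/6$, and then $P(Z)\ge X\ge\operatorname{err}(v)/8$ and

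$$P(Z)\,(v\cdot c(Z)-b)=\mathbb E[(s-b)\mathbf 1_Z]\le-bX+Y\le0.\qquad∎$$

The output of SAM depends on the hyperplanes. We handle this dependence by sample compression [11]. Call a cell *heavy* if $P(Z)\ge2n^{-\kappa}$. Say that $g$ *contradicts* a vector $u$ if it has a heavy cell with $u\cdot c(Z)<\|u\|^2-9\Delta$. Let

$$J=\lceil\ln^2n\rceil,\qquad\delta_n=\frac{J\ln(4n)+\ln n}{n-J}.$$

**Lemma 3.** *The following holds with probability at least $1-1/n$. If $u$ is a mean of $J$ centroids of cells of $g_1,\dots,g_n$, repetitions allowed, and no $g_i$ contradicts $u$, then a fresh $g$ contradicts $u$ with probability at most $\delta_n$.*

*Proof.* There are at most $(4n)^J$ choices of cells. For each choice, $u$ is independent of at least $n-J$ hyperplanes. The statement therefore fails for that choice with probability at most $(1-\delta_n)^{n-J}\le(4n)^{-J}/n$. ∎

**Proposition 1.** *For every $D\in\mathcal D^\gamma$, with probability at least $1-1/n$, the output of SAM satisfies $\operatorname{err}(v)\le(\ln^4n/n)^\kappa$.*

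*Proof.* We work on the event of Lemma 3. All heavy cells are kept, and each hyperplane has one. Each kept cell satisfies $\|\hat c-c\|\le2\tau n^\kappa\le\Delta$. Hence

$$\|p\|\le1+\Delta,\qquad w^*\cdot p\ge\gamma-\Delta\ge\gamma/2.$$

*Compressing the output.* The point $p$ is within $\Delta$ of a convex combination of true centroids. The mean of $J$ centroids sampled from this combination has variance at most $1/J\le\Delta^2$ (Maurey's argument [12]). So some mean $u$ of $J$ centroids satisfies $\|u-p\|\le2\Delta$, and therefore $\big|\|u\|^2-\|p\|^2\big|\le5\Delta$.

By minimality of $p$, every kept cell has $p\cdot\hat c\ge\|p\|^2$. Consequently

$$u\cdot c\ge\|p\|^2-4\Delta\ge\|u\|^2-9\Delta .$$

No $g_i$ contradicts $u$, so a fresh $g$ does so with probability at most $\delta_n$.

*A classifier that errs has excess margin on the averages.* We may assume $\operatorname{err}(v)>0$. Then some unit $z$ has $v\cdot z\le0$ and $w^*\cdot z\ge\gamma$. Decomposing $w^*$ along $z$ and $z^\perp$ gives $v\cdot w^*\le\sqrt{1-\gamma^2}$. Since $\|p\|\,(v\cdot w^*)\ge\gamma-\Delta$, we obtain $\|p\|\ge b_0-2\Delta$.

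Let $b=b_0-(2+34/\gamma)\Delta$. If a centroid satisfies $v\cdot c\le b$, then $p\cdot c\le\|p\|^2-17\Delta$, and so $u\cdot c\le\|u\|^2-10\Delta$. Thus any hyperplane having a heavy cell with $v\cdot c\le b$ contradicts $u$.

*Bounding the error.* Choose $t$ with $\Phi(-t)=7\delta_n$. Since $\Phi(-t)/6>\delta_n$, Lemma 2 forces

$$\operatorname{err}(v)\le\max\Big\{16n^{-\kappa},\ \frac{48}b\,\Phi\Big(-\frac{tb}{\sqrt{1-b^2}}\Big)\Big\}.$$

We have $t\le\sqrt{2\ln n}$ and $\Phi(-t)=\Theta(e^{-t^2/2}/t)$, so $e^{-t^2/2}=O(\ln^{7/2}n/n)$. Also $b^2/(1-b^2)=\kappa-O(\Delta)$ and $t^2\Delta\le2$. The second term is therefore $O\big((\ln^{7/2}n/n)^\kappa\big)$, which proves the claim for large $n$. ∎

### 3.3 Sharpness of the Exponent

**Proposition 2.** *There is $D\in\mathcal D^\gamma$ such that, with probability $1-o(1)$ and for every $\tau$-oracle, every nonnegative combination of the $4n$ vectors $\hat\mu(Z)$ has error at least $\varepsilon=n^{-\kappa}/\ln^2n$.*

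*Proof.* Write $\gamma=\sin\theta$ with $\theta\in(0,\pi/4)$. Let $a=\gamma/\cos(\theta+\Delta)=b_0+O(\Delta)$ and $M=\lceil n^{1+\kappa}\rceil$. With orthonormal vectors $u,u',e_1,\dots,e_M$, define

$$z_0=-(\sin\Delta)\,u+(\cos\Delta)\,u',\qquad z_j=a\,u+\sqrt{1-a^2}\,e_j\quad(1\le j\le M).$$

Let $z=z_0$ with probability $\varepsilon$, and otherwise let $z$ be uniform among $z_1,\dots,z_M$. Let $y$ be an independent uniform sign and $x=yz$. The vector $w^*=\cos(\theta+\Delta)u+\sin(\theta+\Delta)u'$ satisfies $w^*\cdot z_j=\gamma$ for all $j\ge0$.

With probability $1-o(1)$, all $|g_i\cdot u|$ are at most $\sqrt{2\ln n}$. Condition on these values. For a fixed $i$ and a fixed sign, the events $\pm g_i\cdot z_j>0$, $j\ge1$, are independent. Each has probability at least

$$\psi=\Phi\Big(-\frac{a\sqrt{2\ln n}}{\sqrt{1-a^2}}\Big)=\Omega\Big(\frac{n^{-\kappa}}{\sqrt{\ln n}}\Big).$$

By the Chernoff bound, except with probability $2ne^{-M\psi/8}=o(1)$, each side of each hyperplane contains at least a fraction $\psi/2$ of $z_1,\dots,z_M$. Since $z_j\cdot z_0=-a\sin\Delta$, every cell then satisfies

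$$\mu(Z)\cdot z_0\le\frac12\Big(\varepsilon-(1-\varepsilon)\frac\psi2\,a\sin\Delta\Big)<-\varepsilon ,$$

where we used $\psi\Delta/\varepsilon\to\infty$. As $\tau\le\varepsilon$, every $\hat\mu(Z)\cdot z_0$ is negative. Every nonnegative combination therefore errs on $z_0$. ∎

The two propositions give the rate.

**Theorem 1.** *Let $0<\gamma<1/\sqrt2$. For large $n$ and $\tau\le n^{-\kappa}/\ln^2n$, the smallest error that SAM guarantees on $\mathcal D^\gamma$ with probability $1/2$ lies between $n^{-\kappa}(\ln n)^{-2}$ and $n^{-\kappa}(\ln n)^{4\kappa}$, where $\kappa=\gamma^2/(1-2\gamma^2)$.*

*Remark 1.* By Lemma 1, SAM reaches error $\varepsilon$ with $(1/\varepsilon)^{1/\gamma^2-2}$ hyperplanes and $\beta^2/\varepsilon^2$ noisy examples, up to logarithmic factors. It is thus a polynomial PAC learner for each fixed margin, as anticipated in [1], but its cost is not polynomial in $1/\gamma$. Proposition 2 also covers soft-margin SVMs, the Perceptron, any positive rescaling or selection of the averages, and exact averages.

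## 4 Reweighting the Sample Averages

### 4.1 High Level Description

By Proposition 2, a better algorithm must leave the cone generated by the averages. Ours is a Perceptron whose ideal update is

$$G(v)=\mathbb E\big[z\,q(v\cdot z/\rho)\big],$$

where the weight $q\ge0$ is large on misclassified points and small beyond the margin. It recovers $G(v)$ from hyperplanes drawn without knowledge of $v$. Importance weights simulate hyperplanes tilted towards $-v$, and a signed combination of moderate tilts replaces one rare, extreme tilt. The resulting cancellations require accurate averages.

Fix $\varepsilon,\gamma\in(0,1)$, let $\ell=\ln(160/\varepsilon)$, and choose an integer $k\ge\max\{3\ell,\ln(1/\gamma)\}$. In particular $k\ge16$. Set

$$\alpha=\frac{\ell^2}{k^2}\le\frac19,\qquad\rho=\frac\gamma\alpha,\qquad t_j=\frac{\sqrt{2j}}\rho,\qquad\bar t=t_{24k},$$

$$r=\lceil e^{184k}\rceil,\qquad B=2\sqrt r\,e^{22k+\bar t^2}.$$

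We have made no attempt to optimize the constants.

Let $\mu(g)=\mathbb E[z\mathbf 1_{g\cdot z>0}]$ and $P(g)=\mathbb P(g\cdot z>0)$. Each is a sum over two cells, so we have estimates $\hat\mu(g)$ and $\hat P(g)$ within $2\tau$. The importance weight

$$W_t(g,v)=\exp\big(-t\,g\cdot v-t^2\|v\|^2/2\big)$$

is the density of $\mathcal N(-tv,I)$ with respect to $\mathcal N(0,I)$. The coefficients $a_j,b_j$ below are those of Lemma 5.

> **Algorithm 1** Reweighted Sample Average Machine
>
> **Input:** $g_i$, $\hat\mu(g_i)$ and $\hat P(g_i)$ for $i=1,\dots,n$.
>
> 1. Let $\Pi$ be the orthogonal projection on $H=\operatorname{span}\{\hat\mu(g_1),\dots,\hat\mu(g_r)\}$.
> 2. Set $v_{r+1}=0$ and $\lambda=1/(B\sqrt{n-r})$.
> 3. For $i=r+1,\dots,n$, let $v_{i+1}$ be the projection of $v_i+\lambda\hat G(g_i,v_i)$ on the unit ball, where
> $$\hat G(g,v)=\sum_{j=12k}^{24k-1}W_{t_j}(g,v)\Big[a_j\,\hat\mu(g)+b_j\,\hat P(g)\,\Pi(g+t_jv)\Big].$$
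>
> **Output:** one of $v_{r+1},\dots,v_n$, chosen uniformly at random.

### 4.2 Construction of the Weight

We use the rapid growth of $T_k$ just outside $[-1,1]$, which Klivans and Servedio [13] applied to learning with a margin. Here we confine it to a window by a Gaussian factor. Define

$$F(w)=\frac{1-T_k(1+\alpha-w)}{w-\alpha},\qquad q(u)=\int_u^\infty F(w)^2e^{-12kw^2}\,dw .$$

The function $F$ is a polynomial of degree $k-1$, and $q$ is nonnegative and decreasing.

**Lemma 4.** *For all real $u$, $\ (\alpha-u)\,q(u)\ge\frac5\varepsilon\mathbf 1_{u\le0}-4$.*

*Proof.* Let $w>\alpha$. If $w\le\alpha+2$, then $|T_k(1+\alpha-w)|\le1$. Otherwise $|T_k(1+\alpha-w)|\le(2w)^k\le e^{kw^2}$. In both cases the integrand is at most $4/(w-\alpha)^2$. So $(u-\alpha)q(u)\le4$ for $u>\alpha$.

For $u\le\alpha$ the left-hand side of the claim is nonnegative, and for $u\le0$ it is at least $\alpha q(0)$. For $w\in[0,\alpha/2]$,

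$$T_k(1+\alpha-w)\ge T_k(1+\alpha/2)\ge\tfrac12(1+\sqrt\alpha)^k\ge\tfrac12e^{5\ell/6}\ge2 .$$

On this interval, then, $|F(w)|\ge e^{5\ell/6}/(4\alpha)$, while $12kw^2\le3\ell\alpha^{3/2}\le\ell/9$. Integrating gives $\alpha q(0)\ge e^\ell/32=5/\varepsilon$. ∎

Since $q\ge0$ and $w^*\cdot z\ge\gamma=\rho\alpha$, Lemma 4 yields

$$(w^*-v)\cdot G(v)\ge\rho\Big(\frac{5\operatorname{err}(v)}\varepsilon-4\Big).\tag{2}$$

**Lemma 5.** *There are explicit reals $a_j,b_j$, for $12k\le j<24k$, such that $\sum_j(|a_j|+|b_j|)\le e^{22k}$ and, for all real $u$,*

$$\Big|q(u)-\sum_j\big[a_j\Phi(-\sqrt{2j}\,u)+b_j\varphi(\sqrt{2j}\,u)\big]\Big|\le e^{-k}.$$

*Proof.* On the complex circle $|w|=2$, the Chebyshev recurrence gives $|T_k(1+\alpha-w)|\le8^k$, hence $|F|\le8^k$. By Cauchy's estimates,

$$F(w)^2=\sum_{0\le i<k}(h_i+h_i'w)\,w^{2i},\qquad\sum_i(|h_i|+|h_i'|)\le2\cdot64^k .$$

Put $K=12k$ and $\zeta=1-e^{-w^2}$, and expand

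$$w^{2i}=(-\ln(1-\zeta))^i=\sum_{l\ge0}c_{il}\zeta^l.$$

The series of $-\ln(1-\zeta)$ is dominated coefficientwise by that of $(1-\zeta)^{-1}$. Therefore $0\le c_{il}\le C_l$, where $C_l=\binom{l+k-1}l\le2^{l+k}$. The number $C_l$ counts multisets of size $l$ on $k$ elements, so $C_{K+l}\le C_KC_l$. Using $\zeta(1-\zeta)\le1/4$, we get

$$e^{-Kw^2}\sum_{l\ge K}c_{il}\zeta^l\le2^{K+k}\zeta^K(1-\zeta)^{K-k}\le2^{K+k}4^{-(K-k-1)}(1-\zeta)=2^{2-9k}e^{-w^2}.$$

Discard the terms with $l\ge K$. The integrals of $e^{-w^2}$ and $|w|e^{-w^2}$ are below $2$, so $F^2e^{-Kw^2}$ changes by at most $16\cdot8^{-k}\le e^{-k}$ in $L^1(\mathbb R)$.

Expand the remaining powers of $\zeta$ by the binomial formula. The result is a combination of $e^{-jw^2}$ and $we^{-jw^2}$ with $K\le j<2K$. The absolute values of its coefficients sum to at most

$$2\cdot64^k\sum_{l<K}2^{2l+k}\le2^{31k}\le e^{22k}.$$

Finally, integrate using

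$$\int_u^\infty e^{-jw^2}dw=\sqrt{\frac\pi j}\,\Phi(-\sqrt{2j}\,u),\qquad\int_u^\infty we^{-jw^2}dw=\frac{\sqrt{2\pi}}{2j}\,\varphi(\sqrt{2j}\,u).$$

Both prefactors are below $1$. ∎

### 4.3 Estimation of the Update

The two kinds of terms in Lemma 5 are exactly those that the averages and the masses provide.

**Lemma 6.** *For all $v$ and $t$,*

$$\mathbb E_g\big[W_t(g,v)\,\mu(g)\big]=\mathbb E\big[z\,\Phi(-t\,v\cdot z)\big],$$

$$\mathbb E_g\big[W_t(g,v)\,P(g)\,(g+tv)\big]=\mathbb E\big[z\,\varphi(t\,v\cdot z)\big].$$

*Proof.* Under the density $W_t$, the vector $g'=g+tv$ is standard Gaussian, and $g\cdot z>0$ means $g'\cdot z>t\,v\cdot z$. For a unit vector $z$ and a real $s$, we have $\mathbb P(g'\cdot z>s)=\Phi(-s)$ and $\mathbb E[g'\mathbf 1_{g'\cdot z>s}]=\varphi(s)z$. ∎

The second estimator has a variance that grows with $d$, which is why Algorithm 1 projects it on $H$. The next lemma shows that little is lost. Define

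$$\sigma^2=\sup\{\mathbb E(u\cdot z)^2:\ u\perp H,\ \|u\|\le1\}.$$

**Lemma 7.** *If $4\tau^2\le r^{-1/2}$, then $\mathbb E\sigma\le2r^{-1/8}$.*

*Proof.* Let $\Sigma=\mathbb E_g[\mu(g)\mu(g)^\top]$ and $\Sigma_r=\frac1r\sum_{i\le r}\mu(g_i)\mu(g_i)^\top$. The summands are independent and have Frobenius norm at most $1$, so $\mathbb E\|\Sigma-\Sigma_r\|_F\le r^{-1/2}$.

For $\|u\|\le1$, the identity $\mathbb E_g[g\mathbf 1_{g\cdot z>0}]=z/\sqrt{2\pi}$ and the Cauchy–Schwarz inequality give

$$\mathbb E(u\cdot z)^2=\sqrt{2\pi}\ \mathbb E_g\big[(u\cdot g)(u\cdot\mu(g))\big]\le\sqrt{2\pi\,u^\top\Sigma u}.$$

If also $u\perp H$, then $|u\cdot\mu(g_i)|\le2\tau$ for $i\le r$, so $u^\top\Sigma_ru\le4\tau^2$. Thus $\sigma^4\le2\pi(4\tau^2+\|\Sigma-\Sigma_r\|_F)$, and $\mathbb E\sigma^4\le4\pi r^{-1/2}$. Jensen's inequality gives the claim. ∎

We can now bound the error of the algorithm.

**Theorem 2.** *Let $\ell=\ln(160/\varepsilon)$ and let $k\ge\max\{3\ell,\ln(1/\gamma)\}$ be an integer. If*

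$$\tau\le e^{-116k}\qquad\text{and}\qquad\ln n\ge231k+\frac{96\,\ell^4}{\gamma^2k^3},$$

*then Algorithm 1 has expected error at most $\varepsilon$ for every $D\in\mathcal D^\gamma$ and every $\tau$-oracle.*

*Proof.* Condition on $g_1,\dots,g_r$ and fix $v$ with $\|v\|\le1$.

*Bias.* We pass from $\mathbb E_g\hat G(g,v)$ to $G(v)$ in three steps.

- Replace $\hat\mu,\hat P$ by $\mu,P$. Since $\mathbb EW_t=1$ and $\mathbb E[W_t\|\Pi(g+tv)\|]\le\sqrt r$, the change is at most $2\tau\sqrt r\,e^{22k}\le e^{-k}$.
- Apply Lemma 6 and remove $\Pi$. For any function $h$ with $|h|\le1$, we have $\|(I-\Pi)\mathbb E[z\,h(z)]\|\le\sigma$. So the change is at most $e^{22k}\sigma$.
- Apply Lemma 5 with $u=v\cdot z/\rho$. The change is at most $e^{-k}$.

The bias is thus at most $2e^{-k}+e^{22k}\sigma$, uniformly in $v$. By Lemma 7, this bound has expectation at most $4e^{-k}$.

*Second moment.* We have $W_t^2=e^{t^2\|v\|^2}W_{2t}$. Hence $\mathbb EW_t^2\le e^{t^2}$ and

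$$\mathbb E\big[W_t^2\|\Pi(g+tv)\|^2\big]\le e^{t^2}(r+t^2)\le re^{2t^2}.$$

Since $\|\hat\mu\|\le2$ and $|\hat P|\le2$, Minkowski's inequality gives $\mathbb E_g\|\hat G(g,v)\|^2\le B^2$.

*Convergence.* We use the standard analysis of projected gradient steps [14]. With $\hat G_i=\hat G(g_i,v_i)$,

$$\|v_{i+1}-w^*\|^2\le\|v_i-w^*\|^2-2\lambda(w^*-v_i)\cdot\hat G_i+\lambda^2\|\hat G_i\|^2 .$$

The hypothesis on $n$ reads $\ln n\ge231k+2\bar t^2$, which implies $n-r\ge B^2e^{2k}$. Summing over $i$ gives

$$\frac1{n-r}\sum_{i>r}\mathbb E\big[(w^*-v_i)\cdot\hat G_i\big]\le\frac B{\sqrt{n-r}}\le e^{-k}.$$

The vector $g_i$ is independent of $(v_i,H)$, and $\|w^*-v_i\|\le2$. By (2) and the bias bound, the expected error $\bar\varepsilon$ of the output satisfies

$$\rho\,(5\bar\varepsilon/\varepsilon-4)\le9e^{-k}\le9\gamma\le\rho .$$

Hence $\bar\varepsilon\le\varepsilon$. ∎

*Remark 2.* The algorithm uses a number of arithmetic operations polynomial in $n$ and $d$. Doubling $k$, which roughly squares the sample size, divides the margin term in $\ln n$ by eight.

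## 5 Optimality of Hyperplane Sampling

We now allow arbitrary queries. We use the two-block construction of Dagan and Feldman [9], in which laws with matching moments are hidden by a random sign vector. To separate the roles of $n$ and $\tau$, we confine these laws to a window of width about $\sqrt{\ln(1/\tau)/\ln n}$. We then control the rare informative queries by hypercontractivity, as is done in one-way communication lower bounds [15].

In this section $\gamma,\tau\in(0,1/2]$, and the parameters are

$$k=\Big\lceil\ln\frac2\tau\Big\rceil,\qquad R=\max\{k,\ln n\},\qquad a=3\gamma,\qquad\rho=\frac1{13}\sqrt{\frac kR},\qquad\omega=e^{-8k\sqrt{a/\rho}}.$$

### 5.1 Two Distributions with Close Averages

Assume for now that $\rho\ge2a$. The first lemma is classical extrapolation from Chebyshev nodes; see [16] for related uses.

**Lemma 8.** *There are finitely supported laws $U$ on $[a,\rho]$ and $V$ on $[-\rho,\rho]$ that have the same moments up to order $k$ and satisfy $U(\{a\})\,V(\{-a\})\ge\omega$.*

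*Proof.* For $0\le j\le k$, let

$$s_j=a+\frac{\rho-a}2\Big(1-\cos\frac{j\pi}k\Big),\qquad\lambda_j=\prod_{i\ne j}\frac{s_i+a}{s_i-s_j}.$$

By Lagrange interpolation, $Q(-a)=\sum_j\lambda_jQ(s_j)$ for every polynomial $Q$ of degree at most $k$. The sign of $\lambda_j$ is $(-1)^j$, and $\lambda_0\ge1$. With $\Lambda=\sum_{j\text{ even}}\lambda_j$, put

$$U=\frac1\Lambda\sum_{j\text{ even}}\lambda_j\delta_{s_j},\qquad V=\frac1\Lambda\Big(\delta_{-a}+\sum_{j\text{ odd}}|\lambda_j|\delta_{s_j}\Big).$$

These are probability laws with the required moments, and $U(\{a\})V(\{-a\})\ge\Lambda^{-2}$. The polynomial $Q(s)=T_k\big(1-2\frac{s-a}{\rho-a}\big)$ satisfies $Q(s_j)=(-1)^j$. Therefore

$$\Lambda\le\sum_j|\lambda_j|=Q(-a)\le T_k(1+8a/\rho)\le e^{4k\sqrt{a/\rho}},$$

where the last step uses $T_k(\cosh\theta)=\cosh k\theta$ and $\cosh\theta\ge1+\theta^2/2$. ∎

Let $d'=\lceil9k/\gamma^2\rceil$, $d=2d'$ and $\xi\in\{\pm1\}^d$. Given a pair $(s,s')$, draw independent signs $b_1,\dots,b_d$, with mean $s$ in the first block of $d'$ coordinates and mean $s'$ in the second. Put $z_i=\xi_ib_i/\sqrt d$, draw an independent uniform label $y$, and let $x=yz$. We call the resulting law $\tilde D_0^\xi$ when $(s,s')\sim U\otimes V$, and $\tilde D_1^\xi$ when $(s,s')\sim V\otimes U$.

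To compare them, we use Bonami's inequality. For $h=\sum_S\hat h(S)\xi^S$ on the uniform cube, where $\xi^S=\prod_{i\in S}\xi_i$, write $N_\theta h=\sum_S\theta^{|S|}\hat h(S)\xi^S$.

**Theorem 3 (Bonami; see [17, Chapter 9]).** *For real-valued $h$, $p\ge2$ and $0\le\theta\le(p-1)^{-1/2}$, we have $\|N_\theta h\|_{L^p}\le\|h\|_{L^2}$.*

Since $N_\theta$ is an averaging operator, $\|N_\theta h\|\le N_\theta\|h\|$ pointwise when $h$ is vector-valued. The theorem therefore extends to that case. If $h$ is homogeneous of degree $j$, it gives

$$\|h\|_{L^p}\le p^{j/2}\|h\|_{L^2}.\tag{3}$$

**Lemma 9.** *For every query $f$ and uniform $\xi$,*

$$\mathbb P_\xi\Big(\big\|\mathbb E_{\tilde D_0^\xi}f-\mathbb E_{\tilde D_1^\xi}f\big\|>0.6\,\tau\Big)\le e^{-R-2k}.$$

*Proof.* Let $h(b)=\frac12\sum_yf(yb/\sqrt d,y)$, so that $\|h\|\le1$. Write $U_i,V_i$ for the $i$th moments of $U,V$. The difference of the two expectations equals

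$$\sum_S(U_iV_{i'}-V_iU_{i'})\,\hat h(S)\,\xi^S,$$

where $i$ and $i'$ count the elements of $S$ in the two blocks. The factor in parentheses vanishes for $|S|\le k$, and its absolute value is always at most $2\rho^{|S|}$.

Let $h_j$ be the part of this sum of degree $j>k$. By Parseval's identity, $\|h_j\|_{L^2}\le2\rho^j$. Take $p=2+R/j\le3R/k$. Then $\rho\sqrt p\le\sqrt3/13<e^{-2}$, so (3) gives $\|h_j\|_{L^p}\le2e^{-2j}$. By Markov's inequality,

$$\mathbb P_\xi\big(\|h_j(\xi)\|>2e^{-j}\big)\le e^{-jp}=e^{-R-2j}.$$

These probabilities sum to at most $e^{-R-2k}$ over $j>k$. Outside the corresponding events, the norm of the difference is at most $2e^{-k}/(e-1)\le0.6\,\tau$. ∎

### 5.2 Number of Averages versus Accuracy

**Proposition 3.** *For all $n\ge1$ and $\gamma,\tau\in(0,1/2]$,*

$$\mathcal E(n,\tau,\gamma)\ge\max\Big\{\frac\tau4,\ \frac{1-\tau}2\exp\big(-50\,\gamma^{1/2}k^{3/4}R^{1/4}\big)\Big\}.$$

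*Proof.* For the first bound, take uniform labels and let $z=e_1$ with probability $1-\tau/2$. Put the remaining mass on $e_2$ in one distribution and on $-e_2$ in the other. Both have margin $1/\sqrt2$, and the exact answers for one are valid for the other. The errors of any classifier on the two sum to at least $\tau/2$.

Since $8\sqrt{39}<50$, it remains to prove $\mathcal E\ge(1-\tau)\omega/2$. If $\rho<2a$, then $\omega\le e^{-5k}\le\tau/4$ and the first bound suffices. So assume $\rho\ge2a$, in which case $\omega\ge e^{-6k}$.

*The labels conflict.* The law $\tilde D_0^\xi$ contains the component $(s,s')=(a,-a)$ with weight at least $\omega$, and $\tilde D_1^\xi$ contains $(-a,a)$ with the same weight. One component is obtained from the other by flipping the label. The errors of any classifier on $\tilde D_0^\xi$ and $\tilde D_1^\xi$ therefore sum to at least $\omega$.

*Enforcing the margin.* Let $w_0$ and $w_1$ be the restrictions of $\xi$ to the first and second block, normalized to unit length. Under $\tilde D_0^\xi$, given $(s,s')$, the quantity $\sqrt2\,w_0\cdot z$ is a mean of $d'$ independent signs of expectation at least $3\gamma$. Hoeffding's inequality gives

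$$\mathbb P(w_0\cdot z<\gamma)\le e^{-d'(3-\sqrt2)^2\gamma^2/2}\le\nu:=e^{-9k}.$$

The same holds for $w_1$ under $\tilde D_1^\xi$. Let $D_i^\xi\in\mathcal D^\gamma$ be $\tilde D_i^\xi$ conditioned on $w_i\cdot z\ge\gamma$. Conditioning changes each error by at most $\nu$, and each average by at most $2\nu\le0.2\,\tau$.

*The oracles.* For $D_0^\xi$, answer exactly. For $D_1^\xi$, give the same answer as for $D_0^\xi$ whenever it is valid, and the exact answer otherwise.

Fix the random choices of the learner, and hence its $n$ queries. By Lemma 9 and $n\le e^R$, the two oracles give identical answers for at least a fraction $1-e^{-2k}$ of the vectors $\xi$. For these $\xi$, the learner outputs the same classifier in both cases. Its error, averaged over $\xi$ and $i\in\{0,1\}$, is thus at least

$$(1-e^{-2k})\,\frac{\omega-2\nu}2\ge(1-e^{-2k})(1-2e^{-3k})\,\frac\omega2\ge(1-\tau)\,\frac\omega2 .$$

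After averaging over the random choices of the learner, some pair $(\xi,i)$ attains this bound. ∎

Combining the upper and lower bounds gives our main result.

**Theorem 4.** *Let $\gamma\le1/2$, $\tau\le(\gamma/e)^{116}$ and $n\ge\tau^{-5}$. Put $L=\ln(1/\tau)$ and*

$$S=\min\Big\{L,\ \big(\gamma^2L^3\ln n\big)^{1/4}\Big\}.$$

*Then*

$$\tfrac14\,e^{-51S}\le\mathcal E(n,\tau,\gamma)\le160\,e^{-S/700}.$$

*Whenever the upper bound is below $1$, it is achieved by Algorithm 1 with $\lfloor n/8\rfloor$ random hyperplanes.*

*Proof.* The lower bound follows from Proposition 3, in which $R=\ln n$ and $k\le1.02L$.

For the upper bound, take

$$k=\lfloor L/116\rfloor,\qquad\ell=\min\big\{k/3,\ (\gamma^2k^3\ln n/192)^{1/4}\big\}.$$

Then $k\ge\ln(1/\gamma)$ and $k\ge L/232$, so $\ell\ge S/700$. If $160e^{-\ell}\ge1$, there is nothing to prove. Otherwise Theorem 2 applies with $\varepsilon=160e^{-\ell}$, because

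$$231k+\frac{96\,\ell^4}{\gamma^2k^3}\le0.4\ln n+0.5\ln n\le\ln\lfloor n/8\rfloor.\qquad∎$$

*Remark 3.* For $\varepsilon\le1/8$, Theorem 4 says that error $\varepsilon$ is attainable exactly when $S\gtrsim\ln(1/\varepsilon)$, up to universal constants. Once $\tau$ is below a fixed power of $\varepsilon$, this is the trade-off (1).

Now fix any $\varepsilon\in(0,1/2)$ and let $\gamma\to0$. At tolerance $\tau=\gamma^A$, for fixed $A\ge117$, Theorem 2 and Proposition 3 show that the number of queries needed is

$$n=\exp\Theta\Big(\frac1{\gamma^2\ln^3(1/\gamma)}\Big).$$

At the tolerance $\exp(-\gamma^{-2/5})$ approached in [9], it is $\exp\Theta(\gamma^{-4/5})$.

*Remark 4.* SAM uses $\ln(1/\tau)\sim\ln(1/\varepsilon)$ and $\ln n\sim(\gamma^{-2}-2)\ln(1/\varepsilon)$ as $\varepsilon\to0$, so it lies on the curve (1). For small $\gamma$, no non-adaptive learner working at the same accuracy can reduce $\ln n$ by more than a universal factor.

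## 6 Conclusion

We have determined how many random hyperplanes are needed to learn from their sample averages. With an SVM, the worst-case error decays with the exact exponent $\gamma^2/(1-2\gamma^2)$, and extra accuracy in the averages does not help. With signed weights, the same averages attain the best trade-off between number and accuracy available to any non-adaptive learner, up to constants in the exponent.

These are worst-case results, and the hard distributions are high-dimensional, so they are compatible with the good behaviour observed in [1]. Two questions remain. The first is to extend Theorem 4 to coarser tolerances and to the range $n<\tau^{-5}$, which includes exact averages. The second concerns finite samples: Proposition 3 allows arbitrary errors of size $\tau$, and a learner might gain by exploiting the structure of actual sampling errors.
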